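\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\Fs}{\mathcal F}
\newcommand{\Ns}{\mathcal N}
\newcommand{\hb}{\hat b}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}
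\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Growth of LQR gains for a heat equation with memory\\[1ex]
near the limiting decay rate}\\[3ex]
{\bf Abstract}\\[2mm]
\parbox{5.7in}{Under a Hautus condition, a heat equation with exponential
memory and $m$ interior actuators can be stabilized with any decay rate
$\omega$ below a limit $\omega_0$ by solving an LQR problem. We study the
resulting gain $K$ as $\omega\uparrow\omega_0$. Put $\delta=\omega_0-\omega$.
For every coercive state weight $Q$ and input weight $R$ we show that
$\|K\|^2=O(\log(1/\delta))$, and that $\|K\|\to\infty$ unless all the
actuators lie in $H^1_0$. For $Q=\diag(pI,qI)$ the gain stays bounded if and
only if they all do. For these weights and for piecewise Lipschitz actuators
with interior jumps, we prove that
$$\|R^{1/2}K\|_{\HS}^2=\Big(\frac{qr}{2\sqrt2\,\pi}+o(1)\Big)\log\frac1\delta,$$
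where $r$ is the dimension of the span of the actuators modulo $H^1_0$. The
coefficient does not depend on the domain, its dimension, the parameters of
the equation or the size of the jumps. We also find the optimal coefficient in
the upper bound for each degree of fractional smoothness. The results extend,
with $\delta=\omega_0-\omega+h^2$, to Galerkin gains of mesh size $h$ under the
usual approximation and inverse estimates. The constants come from an exact
formula which, for a stable self-adjoint state operator, expresses the norm of
the LQR gain through the phases of the return difference.}
\end{center}

\noindent{\bf Keywords}. Actuator regularity, Bode integral, Galerkin
approximation, linear quadratic regulator, return difference, Riccati equation

\section{Introduction}\label{sec1}

Fix a bounded domain $\Omega\subset\R^d$, constants $\eta,\kappa>0$ and
real-valued functions $b_1,\dots,b_m\in L^2(\Omega)$, which we call the
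actuators. This paper concerns the controlled heat equation with memory
\begin{equation}\label{eq:pide}
 y_t-\eta\Delta y-\int_0^te^{-\kappa(t-s)}\Delta y(s)\dd s=\sum_{i=1}^mb_iu_i(t)
 \quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega .
\end{equation}
The spectrum of its state operator $A$ accumulates at $-\omega_0$, where
$\omega_0=\kappa+1/\eta$. For a fixed $\omega<\omega_0$, and under a Hautus
condition, Sistla, Akram, Mitra and Natarajan \cite{SAMN} obtain the decay rate
$\omega$ from the linear quadratic regulator (LQR) problem for $A+\omega I$,
and they prove that Galerkin approximations of the LQR gain converge. A
designer who wants fast decay will take $\omega$ close to $\omega_0$. The norm
of the Riccati operator is then at least a constant times
$1/(\omega_0-\omega)$, whatever the actuators are, see Remark \ref{rm:where}.
But it is the gain which is implemented, and we ask whether the gain blows up
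as well and, if so, how fast.

Stabilization of \eqref{eq:pide} with a prescribed rate is studied in
\cite{AkMi}, and output feedback for parabolic equations with memory in
\cite{KMR}. The design in \cite{SAMN} combines the exponential shift of
\cite{AnMo} with the approximation theory of \cite{BaKu}, and it is extended in
\cite{SiNa} to a one-dimensional model with advection. These are the works
closest to ours. In \cite{SAMN} and \cite{SiNa} the rate is fixed, and the
dependence of the gain on it is not estimated. For parabolic equations without
memory, the dependence of LQR controllers on the rate is quantified in
\cite{XXZ}. There the rate tends to infinity and the estimates rest on null
controllability, which is not available for \eqref{eq:pide}.

LQR problems for systems which are not exponentially stabilizable are treated
in \cite{DaDe}, where the Riccati operator may be unbounded, and their
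approximation in \cite{ZMI}. The regularity of solutions of parabolic Riccati
equations is examined in \cite{BuKi}. Our tools come from the frequency domain:
the return difference identity of \cite{Ka} (see \cite{CaWi} for infinite
dimensions) and the phase area theorem of \cite{Bo}. Integrals of Bode type are
known to give the trace of $B^*\Pi B$, where $\Pi$ is the Riccati operator, see
\cite{FICJ} for the dual filtering problem. The squared norm of the gain is the
trace of $B^*\Pi^2B$, and we know of no earlier formula of this type for it.

We show that the answer is governed by the smoothness of the actuators. For
every coercive state weight, the norm of the gain is at most of order
$|\log(\omega_0-\omega)|^{1/2}$, and it tends to infinity if some actuator is
outside $H^1_0(\Omega)$, see Theorem \ref{thm:general}. Our main result,
Theorem \ref{thm:main}, concerns the state weights $\diag(pI,qI)$, which
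include those used in the examples of \cite{SAMN}. For these weights the gain
is bounded exactly when all the actuators are in $H^1_0(\Omega)$, and we obtain
the optimal constant in the logarithmic bound for each degree of smoothness
between $L^2$ and $H_0^1$. For piecewise Lipschitz actuators with interior
jumps, each independent discontinuous actuator contributes
$$\frac{q}{2\sqrt2\,\pi}\log\frac1{\omega_0-\omega}$$
to the leading term of the squared Hilbert--Schmidt norm of the gain, when
inputs are measured in the norm given by the cost. Both theorems assume the
Hautus condition at the rate $\omega_0$. They also cover the Galerkin gains,
jointly in the rate and the mesh size, under standard assumptions on the
subspaces. The key steps are a phase formula for the norm of the LQR gain of a
self-adjoint system (Proposition \ref{pr:phase}) and a reduction of
\eqref{eq:pide} to such a system which changes the squared norm by a bounded
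amount (Proposition \ref{pr:reduce}).

Section \ref{sec2} formulates the problem. Section \ref{sec3} describes the
state operator and the actuators, and Section \ref{sec4} contains the frequency
domain identities. The two theorems are proved in Section \ref{sec5}. The
examples in Section \ref{sec6} illustrate them and show in what sense they are
sharp. We conclude in Section \ref{sec7}.

\medskip\noindent{\bf Notations and definitions}. Hilbert spaces are real and
are complexified when resolvents are used. Inner products are linear in the
first argument. The Euclidean norm is $|\cdot|$ and the Hilbert--Schmidt norm
is $\|\cdot\|_\HS$, so that $\|K\|\le\|K\|_\HS\le\sqrt m\|K\|$ if $K$ takes
values in $\R^m$. The open right half-plane is $\C^+$. The letters $c,C$ denote
positive constants which may change from line to line. They, and the constants
implied by $O(\cdot)$ and $\asymp$, do not depend on the rate $\omega$, the
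Galerkin index $n$ or the mode number $j$.

\section{Problem statement}\label{sec2}

Let $L=-\Delta$ with domain
$D(L)=\{w\in H^1_0(\Omega)\mid\Delta w\in L^2(\Omega)\}$ and let
$\|w\|_{H^1_0}=\|\nabla w\|_{L^2}$. For $v\in\R^m$ write $b_v=\sum_iv_ib_i$,
and let $\Fs=\{b_v\mid v\in\R^m\}$. As in \cite{SAMN}, the memory variable
$z(t)=\int_0^te^{-\kappa(t-s)}y(s)\dd s$ turns \eqref{eq:pide} into
$\dot x=Ax+Bu$ on $X=L^2(\Omega)\times H^1_0(\Omega)$, where
\begin{equation}\label{eq:AB}
 A\bbm{y\\z}=\bbm{-L(\eta y+z)\\y-\kappa z},\qquad Bv=\bbm{b_v\\0},
\end{equation}
and $D(A)$ consists of the pairs $y,z\in H^1_0(\Omega)$ with
$\eta y+z\in D(L)$. Put $\lambda_*=(2\omega_0-\kappa)/\eta$. The following is
the condition of \cite[Theorem 3.5]{SAMN} taken at the rate $\omega_0$.

\begin{framed}
\begin{assumption}\label{as:hautus}
No eigenfunction of $L$ whose eigenvalue is at most $\lambda_*$ is orthogonal
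in $L^2(\Omega)$ to all of $b_1,\dots,b_m$.
\end{assumption}
\end{framed}

Let $H_n$, $n\in\N$, be finite-dimensional subspaces of $H^1_0(\Omega)$. Define
$L_n$ on $H_n$ by $\langle L_nw,\tilde w\rangle_{L^2}=\langle w,\tilde
w\rangle_{H^1_0}$. The Galerkin system $(A_n,B_n)$ of \cite{SAMN} acts on
$V_n=H_n\times H_n\subset X$. It is given by \eqref{eq:AB} with $L$ replaced by
$L_n$ and $b_v$ by its $L^2$-projection onto $H_n$.

\begin{framed}
\begin{assumption}\label{as:mesh}
There are positive numbers $h_n\to0$ such that
$$\min_{\tilde w\in H_n}\|w-\tilde w\|_{H^1_0}\le h_n\|Lw\|_{L^2}\ \ \forall\,w\in D(L),
\qquad\|w\|_{H^1_0}\le Ch_n^{-1}\|w\|_{L^2}\ \ \forall\,w\in H_n.$$
\end{assumption}
\end{framed}

The hat functions and the eigenfunction spaces used in \cite[Section 5]{SAMN}
satisfy this with $h_n\asymp1/n$. We let $n=\infty$ stand for the system
\eqref{eq:AB} itself, with $L_\infty=L$, $V_\infty=X$ and $h_\infty=0$. Both
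assumptions are in force throughout. The second plays no role when $n=\infty$.

Let $Q$ be a bounded self-adjoint coercive operator on $X$ and let $R$ be a
symmetric positive definite $m\times m$ matrix. For $\omega\le\omega_0$ and
$n\in\N\cup\{\infty\}$ consider the minimization of
\begin{equation}\label{eq:cost}
 \int_0^\infty\big(\langle Qx,x\rangle_X+u^\top Ru\big)\dd t
 \qquad\text{subject to}\qquad\dot x=(A_n+\omega I)x+B_nu .
\end{equation}
Define
$$\epsilon=\omega_0-\omega,\qquad\delta=\omega_0-\omega+h_n^2 .$$
We only consider pairs $(\omega,n)$ with $\delta>0$, so $\omega=\omega_0$ is
allowed when $n$ is finite. Proposition \ref{pr:weak} shows that the system in
\eqref{eq:cost} is exponentially stabilizable for small $\delta$. We then
denote by $\Pi_{\omega,n}$ the nonnegative solution of its Riccati equation and
by $K_{\omega,n}=-R^{-1}B_n^*\Pi_{\omega,n}$ the optimal gain.

\begin{framed}
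\begin{problem}\label{prob}
Decide whether $K_{\omega,n}$ remains bounded as $\delta\to0$, and find its
rate of growth when it does not.
\end{problem}
\end{framed}

Here $\delta\to0$ means along any sequence of pairs $(\omega,n)$. Two special
cases are $n=\infty$ with $\omega\uparrow\omega_0$, and $\omega=\omega_0$ with
$n\to\infty$. From now on $\delta$ is assumed to be small.

\section{Properties of the state operator and the actuators}\label{sec3}

In Section \ref{sec3.1} we split $A_n$ into $2\times2$ blocks. In Section
\ref{sec3.2} we introduce a measure for the smoothness of an actuator and
evaluate it for actuators with jumps.

Let $T=L^{-1}$, and let $T_n$ be $L_n^{-1}$ on $H_n$ and zero on the orthogonal
complement of $H_n$ in $L^2(\Omega)$, with $T_\infty=T$. Since $T_nf$ is the
$H^1_0$-projection of $Tf$ onto $H_n$, we have
$\langle(T-T_n)f,f\rangle_{L^2}=\|Tf-T_nf\|^2_{H^1_0}$. Hence
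\begin{equation}\label{eq:TTn}
 0\le T_n\le T\le T_n+h_n^2I .
\end{equation}

\subsection{Modal form of $A_n$}\label{sec3.1}

Let $\lambda_j$ and $\psi_j$ be the eigenvalues, in nondecreasing order, and
the $L^2$-orthonormal eigenfunctions of $L_n$. We suppress their dependence on
$n$. Put
$$t_j=1/\lambda_j,\qquad\hb_j=\big(\langle b_i,\psi_j\rangle_{L^2}\big)_{i=1}^m\in\R^m,
\qquad f_j=\bbm{\psi_j\\0},\qquad g_j=\bbm{0\\\sqrt{t_j}\,\psi_j}.$$
Then $\sum_j|\hb_j|^2\le C$ and $ch_n^2\le t_j\le C$. The vectors $f_j,g_j$
form an orthonormal basis of $V_n$, in which $A_n$ is the direct sum of the
dissipative matrices
$\sbm{-\eta\lambda_j&-\sqrt{\lambda_j}\\\sqrt{\lambda_j}&-\kappa}$. Their
characteristic polynomials are
$\chi_j(\mu)=\mu(\mu+\kappa)+\eta\lambda_j(\mu+\omega_0)$, and
\begin{equation}\label{eq:G}
 G(s)v:=(s-\omega-A_n)^{-1}B_nv
 =\sum_j\frac{\hb_j^\top v}{\chi_j(s-\omega)}
 \Big[(s-\omega+\kappa)f_j+\sqrt{\lambda_j}\,g_j\Big].
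\end{equation}
If the roots of $\chi_j$ are written as $-\omega_0-\sigma_j$ and
$-\omega_0-\sigma_j'$, then
\begin{equation}\label{eq:vieta}
 \sigma_j\sigma_j'=\omega_0/\eta,\qquad\sigma_j+\sigma_j'=\eta(\lambda_j-\lambda_*).
\end{equation}
So both roots have real part less than $-\omega_0$ when $\lambda_j>\lambda_*$.
In particular, the eigenvalues of $A$ approach $-\omega_0$ from the left.

Fix $\Lambda>\lambda_*$, not an eigenvalue of $L$, so large that
$\lambda_j>\Lambda$ implies that the roots are real, say with
$0<\sigma_j<\sigma_j'$, and that
$\theta_j:=(\sigma_j+1/\eta)\sqrt{t_j}\le1/2$. We call $j$ \emph{high} if
$\lambda_j>\Lambda$ and \emph{low} otherwise. For high $j$, the vectors
$$e_j=g_j-\theta_jf_j,\qquad e_j'=f_j-\theta_jg_j$$
are eigenvectors of $A_n+\omega I$ with the eigenvalues $-a_j$ and $-a_j'$,
where $a_j=\epsilon+\sigma_j$ and $a_j'=\epsilon+\sigma_j'$. With
$c_0=\omega_0/\eta^2$, it follows from \eqref{eq:vieta} and $t_j\ge ch_n^2$
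that
\begin{equation}\label{eq:a}
\begin{aligned}
 a_j&=(\epsilon+c_0t_j)(1+O(t_j)),&\qquad a_j&\asymp\delta+t_j,\\
 a_j'&=\eta\lambda_j(1+O(t_j)),& a_j'&\asymp\lambda_j,\qquad a_ja_j'\ge\omega_0/\eta .
\end{aligned}
\end{equation}
The number of low modes is bounded, by \eqref{eq:TTn}. For low $j$ the
polynomial $\chi_j(s-\omega)$ has bounded coefficients and equals
$\omega_0/\eta+O(\epsilon)$ at $s=0$. We can therefore fix $\tau_0\in(0,1]$
such that
\begin{equation}\label{eq:low}
 |\chi_j(s-\omega)|\ge c\qquad\text{for all low $j$ and all }|s|\le\tau_0 .
\end{equation}

\subsection{Smoothness of the actuators}\label{sec3.2}

For $f\in L^2(\Omega)$ and $\rho>0$ let
\begin{equation}\label{eq:E}
 E(f,\rho)=\langle(\rho+T)^{-1}f,f\rangle_{L^2}
 =\min_{w\in H^1_0(\Omega)}\Big(\|\nabla w\|_{L^2}^2+\rho^{-1}\|f-w\|_{L^2}^2\Big).
\end{equation}
This is a form of the $K$-functional of interpolation theory. As
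$\rho\downarrow0$ it increases to $\|f\|_{H^1_0}^2$ if $f\in H^1_0(\Omega)$,
and to $\infty$ otherwise. If $0\le\gamma\le1$ and $f\in D(L^{\gamma/2})$, then
$E(f,\rho)\le\rho^{\gamma-1}\|L^{\gamma/2}f\|_{L^2}^2$. The discrete version
$E_n(f,\rho)=\langle(\rho+T_n)^{-1}f,f\rangle_{L^2}$ is holomorphic in
$\rho\in\C\setminus(-\infty,0]$. Since inversion reverses operator
inequalities, \eqref{eq:TTn} gives
\begin{equation}\label{eq:EEn}
 E(f,\rho)\le E_n(f,\rho)\le E(f,\rho-\delta)\qquad\forall\,\rho>\delta .
\end{equation}

Let $0<\gamma<1$. We say that the actuators \emph{have order $\gamma$} if, for
every $f\in\Fs$, the limit
$$\Gamma(f)=\lim_{\rho\downarrow0}\rho^{1-\gamma}E(f,\rho)$$
exists, is finite, and is zero only if $f\in H^1_0(\Omega)$. We write
$$r=\dim\Fs-\dim\big(\Fs\cap H^1_0(\Omega)\big).$$
We call $f$ \emph{piecewise Lipschitz with interior jumps} if it is a finite
sum $f=f_0+\sum_k\varphi_k\mathbf 1_{O_k}$, where $f_0\in H^1_0(\Omega)$, the
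$\varphi_k$ are Lipschitz, and the $O_k$ are sets of finite perimeter whose
closures lie in $\Omega$. The next result is a resolvent form of the short-time
heat flow asymptotics for functions of bounded variation, see \cite{MPPP}.

\begin{framed}
\begin{proposition}\label{pr:jump}
Actuators which are piecewise Lipschitz with interior jumps have order $1/2$.
\end{proposition}
\end{framed}

\begin{proof}
Every $f\in\Fs$ has the above form. Since $E(\cdot,\rho)^{1/2}$ is a norm and
$E(f_0,\rho)$ is bounded, we may take $f_0=0$. Then $f$ is a bounded function
of bounded variation on $\R^d$ with compact support in $\Omega$. If $\Omega$ is
replaced by $\R^d$ in \eqref{eq:E}, the minimizer is
$w=(I-\rho\Delta)^{-1}f$ and the minimum is
$$\tilde E(\rho)=\rho^{-1}\langle f-w,f\rangle_{L^2(\R^d)}
=\frac1{2\rho}\int_{\R^d}g(\xi)\,\|f(\cdot+\sqrt\rho\,\xi)-f\|^2_{L^2(\R^d)}\dd\xi .$$
Here $g$ is the kernel of $(I-\Delta)^{-1}$. It is a positive radial
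probability density which decays exponentially together with its gradient.
Clearly $\tilde E(\rho)\le E(f,\rho)$. Multiply $w$ by a function in
$C_c^\infty(\Omega)$ which equals $1$ near the support of $f$, and use the
product in \eqref{eq:E}. Since $w$ and $\nabla w$ are $O(e^{-c/\sqrt\rho})$
away from that support, we get $E(f,\rho)=\tilde E(\rho)+o(1)$.

Fix a unit vector $e$. On almost every line parallel to $e$, the restriction of
$f$ has a finite measure $\mu$ as its derivative, and the integral of
$|\mu|(\R)$ over these lines is at most the total variation of $f$
\cite[Section 3.11]{AFP}. On such a line
$$\frac1h\int_\R|f(x+h)-f(x)|^2\dd x
=\iint\Big(1-\frac{|x-x'|}h\Big)_+\dd\mu(x)\dd\mu(x').$$
This is at most $2\|f\|_\infty|\mu|(\R)$, and it tends to the sum of the
squared jumps as $h\downarrow0$. By dominated convergence,
$h^{-1}\|f(\cdot+he)-f\|^2_{L^2(\R^d)}$ has a limit $J(e)$. It is also bounded
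uniformly in $h$ and $e$, and so
$$\lim_{\rho\downarrow0}\sqrt\rho\,E(f,\rho)=\frac12\int_{\R^d}g(\xi)\,|\xi|\,J(\xi/|\xi|)\dd\xi<\infty .$$
If this limit is zero, then $J(e)=0$ for all $e$ in some basis of $\R^d$. On
almost every line parallel to such an $e$, each $O_k$ is a finite union of
intervals up to a null set, and $f$ has no jumps. Hence $f$ is Lipschitz on
these lines with a common constant. Thus $\nabla f\in L^\infty$ and
$f\in H^1_0(\Omega)$.
\end{proof}

\section{Frequency domain identities for LQR gains}\label{sec4}

The results of this section are not specific to \eqref{eq:pide}. In it, $A$ is
any semigroup generator on a real Hilbert space, $B$ is a bounded operator from
$\R^m$ to this space, $(A,B)$ is exponentially stabilizable, $Q$ is bounded,
self-adjoint and coercive, and $R=I$. By \cite[Theorems 6.2.4 and 6.2.7]{CuZw},
the equation $A^*\Pi+\Pi A-\Pi BB^*\Pi+Q=0$ has a unique bounded nonnegative
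solution, $\langle\Pi x,x\rangle$ is the optimal cost from the initial state
$x$, and $A+BK$ is exponentially stable for $K=-B^*\Pi$.

\subsection{The return difference}

Define
$$G(s)=(s-A)^{-1}B,\quad W=I-KG,\quad N(s)=(s-A-BK)^{-1}B,\quad M=I+KN .$$
The matrix $W$ is the return difference. The functions $N$ and $M$ are
holomorphic on $\overline{\C^+}$, and at points of the resolvent set of $A$ in
$\overline{\C^+}$ we have $N=GM$ and $M=W^{-1}$. For $x_1,x_2\in D(A)$ and
$u_1,u_2\in\C^m$, the Riccati equation gives
\begin{equation}\label{eq:square}
\begin{aligned}
 \langle u_1-Kx_1,u_2-Kx_2\rangle={}&\langle u_1,u_2\rangle+\langle Qx_1,x_2\rangle\\
 &+\langle\Pi(Ax_1+Bu_1),x_2\rangle+\langle\Pi x_1,Ax_2+Bu_2\rangle .
\end{aligned}
\end{equation}
We record three standard consequences. Taking both pairs $(x_k,u_k)$ equal to
$(G(i\tau)u,u)$ yields the identity of \cite{Ka},
\begin{equation}\label{eq:kalman}
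 W(i\tau)^*W(i\tau)=I+G(i\tau)^*QG(i\tau).
\end{equation}
The pair $(x,u)=(N(s)v,M(s)v)$ satisfies $Ax+Bu=sx$ and $u-Kx=v$. Using it in
both places yields
\begin{equation}\label{eq:contr}
 \|M(s)\|\le1,\qquad\|Q^{1/2}N(s)\|\le1\qquad\forall\,s\in\overline{\C^+}.
\end{equation}
Finally, taking $(x_1,u_1)=(e,0)$ and $(x_2,u_2)=(N(a)v,M(a)v)$ shows that
\begin{equation}\label{eq:eig}
 Ae=-ae,\ \ a>0\qquad\Longrightarrow\qquad Ke=-N(a)^*Qe .
\end{equation}

\subsection{A phase formula for self-adjoint state operators}

\begin{framed}
\begin{proposition}\label{pr:phase}
Let $Q=I$ and $A=-S$, where $S$ is bounded and self-adjoint and $S\ge aI$ with
$a>0$. For $\tau>0$ the matrix $U(\tau)=W(-i\tau)W(i\tau)^{-1}$ is unitary, and
its eigenvalues are $e^{i\phi_k(\tau)}$ with
$0\le\phi_1(\tau)\le\dots\le\phi_m(\tau)<\pi$. These phases satisfy
\begin{gather}
 \phi_k(\tau)\le\frac\pi2\min\Big\{\frac{3\tau}a,\frac{\|S^{-1/2}B\|^2}\tau\Big\},\label{eq:tails}\\
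 \|K\|_\HS^2=\frac1{2\pi}\sum_{k=1}^m\int_0^\infty\sin\phi_k(\tau)\,\frac{\dd\tau}\tau,\label{eq:sine}\\
 \sum_{k=1}^m\int_0^\infty\phi_k(\tau)\,\frac{\dd\tau}\tau=\frac\pi2\log\det(I+B^*S^{-2}B).\label{eq:area}
\end{gather}
\end{proposition}
\end{framed}

\begin{proof}
By \eqref{eq:kalman}, $W(i\tau)^*W(i\tau)=I+B^*(S^2+\tau^2)^{-1}B$. This is even
in $\tau$, so $U(\tau)$ is unitary and $U(-\tau)=U(\tau)^*$. Comparison with
the input $u=0$ gives $0\le\Pi\le(2S)^{-1}$.

\smallskip\noindent{\bf Step 1.} We locate the eigenvalues. Given $v\in\C^m$,
put $u=W(i\tau)^{-1}v$, $w=(S^2+\tau^2)^{-1}Bu$ and
$x_\pm=G(\pm i\tau)u=(S\mp i\tau)w$. By \eqref{eq:square},
$$\langle U(\tau)v,v\rangle=\langle u-Kx_-,u-Kx_+\rangle
=|u|^2+\langle x_-,x_+\rangle-2i\tau\langle\Pi x_-,x_+\rangle .$$
Taking imaginary parts and using $\Pi\le(2S)^{-1}$, we obtain
$$\Im\langle U(\tau)v,v\rangle
=2\tau\big(\langle Sw,w\rangle-\langle\Pi Sw,Sw\rangle+\tau^2\langle\Pi w,w\rangle\big)
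\ge\tau\langle Sw,w\rangle\ge0 .$$
So the eigenvalues lie in the closed upper half-plane. If $U(\tau)v=-v$, then
$w=0$. This gives $x_\pm=0$ and $U(\tau)v=v$, so $v=0$. Hence $-1$ is not an
eigenvalue.

\smallskip\noindent{\bf Step 2.} The resolvent identity gives
\begin{equation}\label{eq:UI}
 U(\tau)-I=\big(W(-i\tau)-W(i\tau)\big)M(i\tau)=-2i\tau K(S-i\tau)^{-1}N(i\tau).
\end{equation}
If $x=(S-i\tau)^{-1}f$, then by the Riccati equation
$|Kx|^2=\|x\|^2-2\Re\langle\Pi x,f\rangle\le2a^{-2}\|f\|^2$. Together with
\eqref{eq:contr}, this gives $\|U(\tau)-I\|\le3\tau/a$. Also
$$\|W(\pm i\tau)-I\|\le\|\Pi^{1/2}B\|\,\|\Pi^{1/2}(S\pm i\tau)^{-1}B\|
\le\frac{\|S^{-1/2}B\|^2}{2\tau},$$
so that $\|U(\tau)-I\|\le\|S^{-1/2}B\|^2/\tau$. Since
$\phi\le\frac\pi2|e^{i\phi}-1|$ on $[0,\pi]$, we get \eqref{eq:tails}.

\smallskip\noindent{\bf Step 3.} The Riccati equation can be written as
$-S\Pi+\Pi(-S+BK)=-I$, and so $\Pi=\int_0^\infty e^{-tS}e^{t(-S+BK)}\dd t$. By
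Parseval's identity and \eqref{eq:UI},
$$KK^*=-K\Pi B=-\frac1{2\pi}\int_\R K(S-i\tau)^{-1}N(i\tau)\dd\tau
=\frac1{2\pi}\int_0^\infty\frac{U(\tau)-U(\tau)^*}{2i}\,\frac{\dd\tau}\tau .$$
Taking traces gives \eqref{eq:sine}.

\smallskip\noindent{\bf Step 4.} The function $\det W$ is holomorphic and has
no zeros on $\overline{\C^+}$, and it is $1+O(1/|s|)$ at infinity. So it has a
holomorphic logarithm $\ell$ which is $O(1/|s|)$ at infinity and real on
$[0,\infty)$. Since $\det U(\tau)=e^{-2i\Im\ell(i\tau)}$, the functions
$\sum_k\phi_k(\tau)$ and $-2\Im\ell(i\tau)$ agree modulo $2\pi$. Both are
continuous, the first by Step 1, and both tend to zero as $\tau\downarrow0$.
Hence they are equal. Cauchy's theorem for $\ell(s)/s$ on $\C^+$, indented at
the origin, gives the phase area formula of \cite{Bo},
$$-2\int_0^\infty\Im\ell(i\tau)\,\frac{\dd\tau}\tau=\pi\ell(0).$$
As $2\ell(0)=\log\det(I+B^*S^{-2}B)$, this is \eqref{eq:area}.
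\end{proof}

\begin{remark}
Formulas \eqref{eq:sine} and \eqref{eq:area} imply
$\|K\|_\HS^2\le\frac14\log\det(I+B^*S^{-2}B)$. For $m=1$ this inequality is
closely related to the determinant identities for Toeplitz plus Hankel
operators in \cite{BaEh}. It does not give the optimal constants below, for
which we need the sine in \eqref{eq:sine}.
\end{remark}

\section{Growth of the LQR gains}\label{sec5}

We return to \eqref{eq:cost} and write $K=K_{\omega,n}$ and
$\Pi=\Pi_{\omega,n}$. Taking $R^{1/2}u$ as the input replaces $R$ by $I$, $B$
by $BR^{-1/2}$ and $K$ by $R^{1/2}K$. It leaves $\Fs$ unchanged, and all our
hypotheses on the actuators depend only on $\Fs$. So we assume $R=I$ in the
proofs. The functions $G,W,N,M$ now refer to the pair $(A_n+\omega I,B_n)$.

In Section \ref{sec5.1} we show that any growth of $K$ comes from its values on
the eigenvectors $e_j$. General weights are treated in Section \ref{sec5.2} and
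diagonal weights in Section \ref{sec5.3}.

\subsection{A uniform bound in a weaker norm}\label{sec5.1}

\begin{framed}
\begin{proposition}\label{pr:weak}
For small $\delta$ the pair $(A_n+\omega I,B_n)$ is exponentially stabilizable,
and
\begin{gather}
 \sum_j\big(|Kf_j|^2+t_j|Kg_j|^2\big)\le C,\label{eq:weak}\\
 \|K\|_\HS^2=\sum_{j\ \rm high}|Ke_j|^2+O(1).\label{eq:slow}
\end{gather}
\end{proposition}
\end{framed}

\begin{proof}
The system splits into a low and a high part, driven by the same input. The
high part is exponentially stable by \eqref{eq:a}.

Consider first the low part of $(A+\omega_0I,B)$. Let $\mu$ be an eigenvalue of
the low part of $A^*$ with $\Re\mu\ge-\omega_0$. Since
$\chi_j(-\omega_0)\ne0$, the equation $\chi_j(\mu)=0$ determines $\lambda_j$,
and $\lambda_j\le\lambda_*$ by \eqref{eq:vieta}. The off-diagonal entries of
the blocks are nonzero, so the first component of any corresponding eigenvector
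is a nonzero eigenfunction of $L$ for this $\lambda_j$. By Assumption
\ref{as:hautus}, applied to its real and imaginary parts, $B^*$ does not
annihilate the eigenvector. The Hautus test now gives a stabilizing feedback
matrix for this finite-dimensional system.

By \eqref{eq:TTn} and the choice of $\Lambda$, the spectral projection of $T_n$
for $(1/\Lambda,\infty)$ converges in norm to that of $T$. Hence, in suitable
orthonormal bases, the matrices of the low part of $(A_n+\omega I,B_n)$
converge to those of $(A+\omega_0I,B)$ as $\delta\to0$. For small $\delta$ the
same feedback matrix therefore stabilizes the low part, and so the whole
system. From an initial state $x$ it produces an input and a low state with
\begin{equation}\label{eq:lowdecay}
 |u(t)|+\|x_{\rm low}(t)\|_X\le Ce^{-ct}\|x\|_X .
\end{equation}

For $x=\sum_j(y_jf_j+z_jg_j)$ let $\|x\|_1^2=\sum_j(|y_j|^2+\lambda_j|z_j|^2)$.
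Note that $\|x\|_X\le C\|x\|_1$ and $\|B_nv\|_1\le C|v|$. For high $j$,
$$y_jf_j+z_jg_j=\frac{(z_j+\theta_jy_j)e_j+(y_j+\theta_jz_j)e_j'}{1-\theta_j^2}.$$
Since $a_j\ge ct_j$, $a_j'\ge c$ and $\theta_j^2\le Ct_j$, the free motion of
the high part of $x$ has norm at most $C\|x\|_1$ in $L^2((0,\infty);X)$. Apply
this to the initial state and to $B_nu(s)$. By Minkowski's inequality, the high
part of the controlled trajectory has norm at most $C(\|x\|_1+\|u\|_{L^1})$ in
that space. With \eqref{eq:lowdecay}, this bounds the optimal cost:
$\langle\Pi x,x\rangle\le C\|x\|_1^2$. The Cauchy--Schwarz inequality for $\Pi$
then gives
\begin{equation}\label{eq:K1}
 |Kx|=\sup_{|v|=1}|\langle\Pi x,B_nv\rangle|\le C\|x\|_1 .
\end{equation}
The vectors $f_j$ and $\sqrt{t_j}g_j$ are orthonormal for $\|\cdot\|_1$ and $K$
has $m$ components, so \eqref{eq:weak} follows. For high $j$ we have
$\big||Ke_j|^2-|Kg_j|^2\big|\le C(|Kf_j|^2+t_j|Kg_j|^2)$, and for low $j$ we
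have $t_j\ge1/\Lambda$. Hence \eqref{eq:weak} implies \eqref{eq:slow}.
\end{proof}

\begin{remark}\label{rm:where}
Write the $i$th component of $K\sbm{y\\z}$ as
$\langle y,\alpha_i\rangle_{L^2}+\langle z,\beta_i\rangle_{H^1_0}$. The estimate
\eqref{eq:weak} says that $\alpha_i$ and $\beta_i$ stay bounded in
$L^2(\Omega)$, so only $\nabla\beta_i$ can grow. The Riccati operator, on the
other hand, always blows up. Indeed, \eqref{eq:square} gives
$2a_j\langle\Pi e_j,e_j\rangle=\langle Qe_j,e_j\rangle-|Ke_j|^2$. For
$n=\infty$, letting $j\to\infty$ yields
$\|\Pi_{\omega,\infty}\|\ge c/(\omega_0-\omega)$.
\end{remark}

\subsection{General state weights}\label{sec5.2}

\begin{framed}
\begin{theorem}\label{thm:general}
Let Assumptions \ref{as:hautus} and \ref{as:mesh} hold, and let $Q$ and $R$ be
as in Section \ref{sec2}. The following hold as
$\delta=\omega_0-\omega+h_n^2\to0$.
\begin{enumerate}
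\item[(a)] $\|K_{\omega,n}\|^2\le C\log(1/\delta)$.
\item[(b)] If some $b_i\notin H^1_0(\Omega)$, then $\|K_{\omega,n}\|\to\infty$.
\item[(c)] If $E(f,\rho)\asymp\rho^{\gamma-1}$ on $(0,1]$ for some $f\in\Fs$
and some $\gamma\in(0,1)$, then $\|K_{\omega,n}\|^2\asymp\log(1/\delta)$.
\end{enumerate}
\end{theorem}
\end{framed}

\begin{proof}
By \eqref{eq:a}, the numbers $a_j$ can be covered by $O(\log(1/\delta))$
intervals of the form $[\rho/2,3\rho/2]$. On one such interval, expand
$N(a)=\sum_{k\ge0}N_k\big((a-\rho)/\rho\big)^k$. By \eqref{eq:contr} and
Cauchy's estimates, $\|N_k\|\le C$. The vectors $e_j$ are orthogonal and have
norm at most $2$. So \eqref{eq:eig} and Minkowski's inequality give
$$\Big(\sum_{a_j\in[\rho/2,3\rho/2]}|Ke_j|^2\Big)^{1/2}
\le2\sum_{k\ge0}2^{-k}\|N_k^*Q\|_\HS\le C .$$
With \eqref{eq:slow}, this proves (a).

For the lower bounds we construct many almost orthogonal unit vectors on which
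$K$ is not small. Fix $f=b_v$ and let
$$D_n(\tau)=\frac{\rm d}{{\rm d}\tau}\big(\tau E_n(f,\tau)\big)
=\langle T_n(\tau+T_n)^{-2}f,f\rangle_{L^2}
=\sum_j\frac{t_j(\hb_j^\top v)^2}{(\tau+t_j)^2}.$$
For $\delta\le\tau\le\tau_0$, let $x(\tau)$ be the orthogonal projection of
$G(i\tau)v$ onto the span of the $g_j$ with $j$ high. By \eqref{eq:G} and
\eqref{eq:a}, the moduli of its coefficients are comparable to
$\sqrt{t_j}|\hb_j^\top v|/(\tau+t_j)$. Hence
$$\|x(\tau)\|_X^2\ge cD_n(\tau)-C,\qquad
|\langle x(\tau),x(\tau')\rangle_X|\le CE_n(f,\tau).$$
Moreover $\|G(i\tau)v-x(\tau)\|_1\le C$, by \eqref{eq:low} and
$a_ja_j'\ge\omega_0/\eta$. From \eqref{eq:kalman} we have
$|v-KG(i\tau)v|\ge c\|x(\tau)\|_X$, and so \eqref{eq:K1} gives
$|Kx(\tau)|\ge c\|x(\tau)\|_X-C$. Thus there is a constant $C_1$ such that
$D_n(\tau)>C_1$ implies
$$\|x(\tau)\|_X^2\ge cD_n(\tau),\qquad|Kx(\tau)|\ge c\|x(\tau)\|_X .$$
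Suppose that $\tau_1,\dots,\tau_J\in[\delta,\tau_0]$ satisfy
\begin{equation}\label{eq:scales}
 D_n(\tau_k)>C_1\quad\forall\,k,\qquad
 E_n(f,\tau_k)<2^{k-l}\sqrt{D_n(\tau_k)D_n(\tau_l)}\quad\forall\,k<l .
\end{equation}
The Gram matrix of the unit vectors $x_k=x(\tau_k)/\|x(\tau_k)\|_X$ then has
entries bounded by $C2^{-|k-l|}$, so its norm is bounded independently of $J$.
Consequently
\begin{equation}\label{eq:count}
 cJ\le\sum_{k=1}^J|Kx_k|^2\le C\|K\|_\HS^2 .
\end{equation}

If $f\notin H^1_0(\Omega)$, then $D_\infty(\tau)\to\infty$ as
$\tau\downarrow0$. Given $J$, we can therefore choose
$\tau_0\ge\tau_1>\dots>\tau_J>0$ one after another so that the inequalities
\eqref{eq:scales} hold for $n=\infty$. By \eqref{eq:TTn}, they hold with the
same $\tau_k$ for all small $\delta$. Since $J$ is arbitrary, \eqref{eq:count}
proves (b).

Let $f$ be as in (c). By \eqref{eq:EEn}, $E_n(f,\tau)\asymp\tau^{\gamma-1}$ on
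$[2\delta,1]$. The function $\tau E_n(f,\tau)$ is concave. So for a large fixed
$\Theta$,
$$D_n(\tau)\ge\frac{\Theta E_n(f,\Theta\tau)-E_n(f,\tau)}{\Theta-1}\ge c\tau^{\gamma-1}
\qquad\forall\,\tau\in[2\delta,1/\Theta].$$
Hence, for a small fixed $\vartheta>0$, the numbers $\tau_k=\vartheta^k$
satisfy \eqref{eq:scales} as long as $\vartheta^J\ge2\delta$. Now (c) follows
from \eqref{eq:count} and (a).
\end{proof}

\subsection{Diagonal state weights}\label{sec5.3}

Let $Q=\diag(pI,qI)$ with $p,q>0$, so that the state cost is
$p\|y\|^2_{L^2}+q\|\nabla z\|^2_{L^2}$. Dividing the cost by $q$ does not
change the gain. If we do this before normalizing $R$, we arrive at $q=1$ and
$R=I$, and $K$ is replaced by $q^{-1/2}R^{1/2}K$. This normalization is in
force in the next two propositions.

By \eqref{eq:G} and \eqref{eq:kalman},
$$\Phi(\tau):=W(i\tau)^*W(i\tau)
=I+\sum_j\frac{\lambda_j+p(\omega-\kappa)^2+p\tau^2}{|\chi_j(i\tau-\omega)|^2}\,\hb_j\hb_j^\top .$$
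For high $j$ the denominator is $(\tau^2+a_j^2)(\tau^2+(a_j')^2)$. We set
$\tau=0$ everywhere except in the factors $\tau^2+a_j^2$, and obtain
\begin{equation}\label{eq:Phi0}
 \Phi_0(\tau)=R_0+\sum_{j\ \rm high}\frac{\nu_j^2}{\tau^2+a_j^2}\,\hb_j\hb_j^\top,\qquad
 \nu_j=\frac{\sqrt{\lambda_j+p(\omega-\kappa)^2}}{a_j'}=\frac{\sqrt{t_j}}\eta(1+O(t_j)).
\end{equation}
Here $R_0$ is $I$ plus the low terms of $\Phi(0)$, so that $I\le R_0\le CI$.

On the space of square summable sequences indexed by the high modes, with
standard basis $(\mathbf e_j)$, define
$$S\mathbf e_j=a_j\mathbf e_j,\qquad B_0v=\sum_{j\ \rm high}\nu_j\big(\hb_j^\top R_0^{-1/2}v\big)\mathbf e_j .$$
Let $K_0$, $W_0$, $U$ and $\phi_k$ be the objects which Proposition
\ref{pr:phase} associates with $(-S,B_0)$, and put $V(s)=W_0(s)R_0^{1/2}$. Then
$V$ is holomorphic on $\C\setminus(-\infty,0)$, the functions $V^{\pm1}$ are
bounded on $\overline{\C^+}$, and
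\begin{equation}\label{eq:V}
 V(i\tau)^*V(i\tau)=\Phi_0(\tau),\qquad U(\tau)=V(-i\tau)V(i\tau)^{-1}.
\end{equation}
Since $\nu_j^2\le Ca_j$ and $a_j\asymp2\delta+t_j$, we get from \eqref{eq:EEn}
that
\begin{equation}\label{eq:model}
 S\ge c\delta I,\qquad\|S^{-1/2}B_0\|\le C,\qquad
 v^\top\Phi_0(0)v\le C\big(|v|^2+E(b_v,\delta)\big).
\end{equation}

\begin{framed}
\begin{proposition}\label{pr:reduce}
As $\delta\to0$,
\begin{equation}\label{eq:reduce}
 \|K\|_\HS^2=\|K_0\|_\HS^2+O(1)
 =\frac1{2\pi}\sum_{k=1}^m\int_\delta^1\sin\phi_k(\tau)\,\frac{\dd\tau}\tau+O(1).
\end{equation}
\end{proposition}
\end{framed}

\begin{proof}
The second equality follows from \eqref{eq:tails}, \eqref{eq:sine} and
\eqref{eq:model}. For the first, we show that $Z=VM$ is almost unitary near the
origin. The poles of $W$ in $\overline{\C^+}$ are cancelled by
$$\varpi(s)=\prod_{j\ \rm low}\frac{\chi_j(s-\omega)}{\chi_j(-\omega)(1+s)^2},$$
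so that $Z$ and $\varpi Z^{-1}=\varpi WV^{-1}$ are bounded and holomorphic on
$\C^+$.

Let $|\tau|\le\tau_0$. The polynomials $|\chi_j(i\tau-\omega)|^2$ are even in
$\tau$. By \eqref{eq:a} and \eqref{eq:low}, the ratio of each term of
$\Phi(\tau)$ to the corresponding term of $\Phi_0(\tau)$ is $1+O(\tau^2)$, and
so is its reciprocal. Also $|\varpi(i\tau)|^2=1+O(\tau^2)$. For
$|\tau|\ge\tau_0$ we have $\Phi,\Phi_0\ge I$, $\Phi_0\le CI$ and
$|\varpi(i\tau)|^2\Phi\le CI$. Thus, for almost every $\tau$,
$$\Phi_0(\tau)\le\big(1+C\min\{\tau^2,1\}\big)\Phi(\tau),\qquad
|\varpi(i\tau)|^2\Phi(\tau)\le\big(1+C\min\{\tau^2,1\}\big)\Phi_0(\tau).$$
It follows that $Z$ and $\varpi Z^{-1}$ have norm at most $1+C\min\{\tau^2,1\}$
at $i\tau$. By the Poisson formula, their norms at a point $a>0$ are at most
$1+Ca$. For $a\le\tau_0$ we have $|\varpi(a)|^{-1}\le1+Ca$, by \eqref{eq:low}.
Hence
\begin{equation}\label{eq:Z}
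 \|Z(a)^{\pm1}\|\le1+Ca\qquad\forall\,a\in(0,\tau_0].
\end{equation}

Applying \eqref{eq:eig} to $(-S,B_0)$ gives
$K_0\mathbf e_j=-\frac{\nu_j}{2a_j}(V(a_j)^{-1})^\top\hb_j$. As
$\|V(a_j)^{-1}\|\le1$ by \eqref{eq:contr},
\begin{equation}\label{eq:K0weak}
 \sum_{j\ \rm high}a_j|K_0\mathbf e_j|^2\le C\sum_j|\hb_j|^2\le C .
\end{equation}
If $a_j\le\tau_0$, then $N(a_j)=G(a_j)M(a_j)$. So \eqref{eq:eig} and
\eqref{eq:G} give
$$Ke_j=-\frac{\sqrt{\lambda_j}-p\theta_j(a_j-\omega+\kappa)}{2a_j(a_j+a_j')}\,M(a_j)^\top\hb_j
=(1+O(t_j))\,Z(a_j)^\top K_0\mathbf e_j .$$
By \eqref{eq:Z}, $|Ke_j|^2=(1+O(a_j))|K_0\mathbf e_j|^2$ for these $j$, and the
errors have a bounded sum by \eqref{eq:K0weak}. If $a_j>\tau_0$, then
$t_j\ge c$. These modes contribute $O(1)$ to $\sum|Ke_j|^2$ by \eqref{eq:weak},
and $O(1)$ to $\sum|K_0\mathbf e_j|^2$ by \eqref{eq:K0weak}. The first equality
in \eqref{eq:reduce} now follows from \eqref{eq:slow}.
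\end{proof}

It remains to find the phases at frequencies far from both ends of
$[\delta,1]$. We do this by rescaling the factorization \eqref{eq:V} and
passing to a limit in which it is explicit.

\begin{framed}
\begin{proposition}\label{pr:scale}
Suppose that the actuators have order $\gamma\in(0,1)$. Along every sequence of
triples $(\omega,n,\rho)$ with $\rho>0$, $\rho\to0$ and $\delta/\rho\to0$,
$$\sum_{k=1}^m\sin\phi_k(\rho)\to r\cos(\pi\gamma/2).$$
\end{proposition}
\end{framed}

\begin{proof}
It suffices to show that every such sequence has a subsequence with this limit.

\smallskip\noindent{\bf Step 1.} We claim that there is a $c_1>0$ such that
\begin{equation}\label{eq:rough}
 \rho^{1-\gamma}\,v^\top\Phi_0(\rho\tau)v\to c_1\tau^{\gamma-1}\Gamma(b_v)
 \qquad\forall\,v\in\R^m,\ \forall\,\tau>0 .
\end{equation}
By \eqref{eq:EEn},
$\rho^{1-\gamma}E_n(b_v,\rho\zeta)\to\zeta^{\gamma-1}\Gamma(b_v)$ for
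$\zeta>0$. These functions of $\zeta$ are locally uniformly bounded on
$\C\setminus(-\infty,0]$, because
$|t+\zeta|\ge(t+|\zeta|)\cos(\frac12\arg\zeta)$ for $t\ge0$. By Vitali's
theorem, the convergence is locally uniform there. Let
$w=(\epsilon+i\rho\tau)/c_0$. From \eqref{eq:a}, \eqref{eq:Phi0} and
$|t_j+w|\ge t_j$ we get
$$v^\top\Phi_0(\rho\tau)v=\frac1{\eta^2c_0^2}\sum_j\frac{t_j(\hb_j^\top v)^2}{|t_j+w|^2}+O(1)
=\frac{\Im\big(wE_n(b_v,w)\big)}{\eta^2c_0^2\,\Im w}+O(1).$$
Since $w/\rho\to i\tau/c_0$, \eqref{eq:rough} holds with
$c_1=\eta^{-2}c_0^{-1-\gamma}\sin(\pi\gamma/2)$.

\smallskip\noindent{\bf Step 2.} Let $\Ns=\{v\mid b_v\in H^1_0(\Omega)\}$. This
is the kernel of the quadratic form $v\mapsto\Gamma(b_v)$, and it has
codimension $r$. Fix $v\in\Ns$ and $\tau>0$. By \eqref{eq:model},
$v^\top\Phi_0(0)v$ is bounded. By \eqref{eq:a} and \eqref{eq:EEn}, with $C$
depending on $\tau$,
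\begin{equation}\label{eq:smooth}
\begin{aligned}
 0\le v^\top\big(\Phi_0(0)-\Phi_0(\rho\tau)\big)v
 &\le C\sum_j\frac{\rho\,(\hb_j^\top v)^2}{(2\delta+t_j)(2\delta+\rho+t_j)}\\
 &\le C\big(E_n(b_v,2\delta)-E_n(b_v,2\delta+\rho)\big)\\
 &\le C\big(E(b_v,\delta)-E(b_v,2\delta+\rho)\big)\to0 .
\end{aligned}
\end{equation}
Use an orthonormal basis adapted to $\R^m=\Ns^\perp\oplus\Ns$ and let
$P=\diag(\rho^{(1-\gamma)/2}I_r,I_{m-r})$. For each $\tau>0$ the positive
matrices $P\Phi_0(\rho\tau)P$ have bounded diagonal blocks, so they are
bounded. Pass to a subsequence along which they converge for $\tau=1$. The
difference $P(\Phi_0(\rho\tau)-\Phi_0(\rho))P$ is semidefinite, and its lower
right block tends to zero by \eqref{eq:smooth}. Hence its off-diagonal blocks
tend to zero. With \eqref{eq:rough}, this gives
$$P\Phi_0(\rho\tau)P\to\bbm{\tau^{\gamma-1}\Gamma_1&\Gamma_3\\\Gamma_3^\top&\Gamma_2}
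\qquad\forall\,\tau>0,$$
where $\Gamma_1>0$, $\Gamma_2\ge I$ and $\Gamma_3$ do not depend on $\tau$. The
limit is positive semidefinite for arbitrarily large $\tau$, which forces
$\Gamma_3=0$. With $Y=P\diag(\Gamma_1^{-1/2},\Gamma_2^{-1/2})$ we therefore
have
\begin{equation}\label{eq:Psi}
 \Psi(\tau):=Y^\top\Phi_0(\rho\tau)Y\to\diag\big(|\tau|^{\gamma-1}I_r,I_{m-r}\big)
 \qquad\forall\,\tau\ne0 .
\end{equation}

\smallskip\noindent{\bf Step 3.} Let $\tilde V(\zeta)=V(\rho\zeta)Y$, so that
$\tilde V(i\tau)^*\tilde V(i\tau)=\Psi(\tau)$. By \eqref{eq:Phi0}, $\Psi(\tau)$
lies between $\min\{1,\tau^{-2}\}\Psi(1)$ and $\max\{1,\tau^{-2}\}\Psi(1)$.
Hence $\|\tilde V(i\tau)^{\pm1}\|\le C(1+\tau^2)/|\tau|$. The maximum principle
for the bounded functions $\zeta(1+\zeta)^{-2}\tilde V(\zeta)^{\pm1}$ gives
\begin{equation}\label{eq:Vbound}
 \|\tilde V(\zeta)^{\pm1}\|\le C|1+\zeta|^2/|\zeta|\qquad\forall\,\zeta\in\overline{\C^+}\setminus\{0\}.
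\end{equation}
Since $V(i\tau)^*=V(-i\tau)^\top$, analytic continuation of \eqref{eq:V} gives,
for nonreal $s$,
$$V(-s)^\top V(s)=R_0+\sum_{j\ \rm high}\frac{\nu_j^2}{a_j^2-s^2}\,\hb_j\hb_j^\top .$$
We have $|a_j^2-s^2|\ge(a_j^2+|s|^2)|\sin\arg s|$. So the Cauchy--Schwarz
inequality yields
$$\|\tilde V(-\zeta)^\top\tilde V(\zeta)\|\le\|\Psi(|\zeta|)\|/|\sin\arg\zeta| .$$
Together with \eqref{eq:Vbound} at $-\zeta$, this bounds $\tilde V(\zeta)$ for
nonreal $\zeta$ in the left half-plane. Thus the functions $\tilde V$ are
locally uniformly bounded on $\C\setminus(-\infty,0]$.

\smallskip\noindent{\bf Step 4.} Put
$F(\zeta)=\tilde V(\zeta)\diag(\zeta^{(1-\gamma)/2}I_r,I_{m-r})$. By Montel's
theorem we may assume that $F\to F_*$ locally uniformly on
$\C\setminus(-\infty,0]$. By \eqref{eq:Vbound}, the functions $F^{\pm1}$ become
bounded on $\C^+$ after multiplication by the outer function
$\zeta^2(1+\zeta)^{-4}$. So the subharmonic functions $\log\|F^{\pm1}\|$ are
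majorized on $\C^+$ by the Poisson integrals of their boundary values. These
boundary values tend to zero pointwise by \eqref{eq:Psi}, and their moduli are
at most $C(1+|\log|\tau||)$. By dominated convergence,
$$\limsup\|F(\zeta)^{\pm1}\|\le1\qquad\forall\,\zeta\in\C^+ .$$
Hence $F_*$ is unitary at every point of $\C^+$. By the maximum principle it is
constant there, and so on all of $\C\setminus(-\infty,0]$. Finally, by
\eqref{eq:V},
$$U(\rho)=\tilde V(-i)\tilde V(i)^{-1}
=F(-i)\diag\big(e^{i\pi(1-\gamma)/2}I_r,I_{m-r}\big)F(i)^{-1}.$$
Therefore
$\sum_k\sin\phi_k(\rho)=\Im\tr U(\rho)\to r\sin(\pi(1-\gamma)/2)=r\cos(\pi\gamma/2)$.
\end{proof}

We can now solve Problem \ref{prob} for diagonal weights. Recall that $r$ is
the dimension of the span of the actuators modulo $H^1_0(\Omega)$.

\begin{framed}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:hautus} and \ref{as:mesh} hold. Let $Q=\diag(pI,qI)$
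with $p,q>0$ and let $R$ be symmetric and positive definite. The following hold
as $\delta=\omega_0-\omega+h_n^2\to0$.
\begin{enumerate}
\item[(a)] Let $0\le\gamma\le1$. If $b_i\in D(L^{\gamma/2})$ for all $i$, or
more generally if $E(b_i,\rho)=O(\rho^{\gamma-1})$ as $\rho\downarrow0$ for all
$i$, then
$$\|R^{1/2}K_{\omega,n}\|_\HS^2\le\frac{qm}{2\pi}\cos\Big(\frac{\pi\gamma}2\Big)\log\frac1\delta+C .$$
\item[(b)] The gains remain bounded if all the $b_i$ are in $H^1_0(\Omega)$.
Otherwise their norms tend to infinity.
\item[(c)] If the actuators have order $\gamma\in(0,1)$, then
$$\frac{\|R^{1/2}K_{\omega,n}\|_\HS^2}{\log(1/\delta)}\to\frac{qr}{2\pi}\cos\Big(\frac{\pi\gamma}2\Big).$$
In particular, if they are piecewise Lipschitz with interior jumps, then the
limit is $qr/(2\sqrt2\,\pi)$.
\end{enumerate}
\end{theorem}
\end{framed}

\begin{proof}
We may take $q=1$ and $R=I$. Let $\vartheta=\pi(1-\gamma)/2\in[0,\pi/2]$. We
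have $\det(I+B_0^*S^{-2}B_0)=\det\Phi_0(0)/\det R_0$. Under the hypothesis of
(a), this is at most $C\delta^{m(\gamma-1)}$ by \eqref{eq:model}. Since the
phases are nonnegative, \eqref{eq:area} gives
$$\sum_{k=1}^m\int_\delta^1\big(\phi_k(\tau)-\vartheta\big)\frac{\dd\tau}\tau\le C .$$
The sine is concave on $[0,\pi]$, so
$\sin\phi_k\le\sin\vartheta+(\phi_k-\vartheta)\cos\vartheta$. Inserting this in
\eqref{eq:reduce} proves (a), because $\cos\vartheta\ge0$ and
$\sin\vartheta=\cos(\pi\gamma/2)$.

Part (b) follows from (a) with $\gamma=1$ and Theorem \ref{thm:general}(b).

For (c), fix $\varepsilon_1>0$. By Proposition \ref{pr:scale} there is a
$\Theta>1$, independent of $\omega$ and $n$, such that
$$\Big|\sum_{k=1}^m\sin\phi_k(\tau)-r\cos(\pi\gamma/2)\Big|\le\varepsilon_1
\qquad\text{whenever }\Theta\delta\le\tau\le1/\Theta .$$
The rest of $[\delta,1]$ has measure at most $2\log\Theta$ with respect to
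${\rm d}\tau/\tau$. Divide \eqref{eq:reduce} by $\log(1/\delta)$, let
$\delta\to0$ and then let $\varepsilon_1\to0$. This gives the limit. The last
assertion follows from Proposition \ref{pr:jump}.
\end{proof}

\begin{remark}
The growth is a property of the LQR design and is not forced by stabilization.
For $n=\infty$, the feedback of the low modes in the proof of Proposition
\ref{pr:weak} does not depend on $\omega$, and it stabilizes $A+\omega I$ for
every $\omega<\omega_0$.
\end{remark}

\section{Examples}\label{sec6}

The first example applies Theorem \ref{thm:main} to a step actuator. The second
shows that the coefficient in Theorem \ref{thm:main}(a) cannot be lowered. The
third shows that Theorem \ref{thm:main}(b) does not extend to all coercive
weights.

\subsection{Example 1: a step actuator on an interval}

As in \cite[Section 5.1]{SAMN}, let $\Omega=(0,1)$, $m=1$,
$b_1=10\cdot\mathbf 1_{(0.1,0.8)}$, $Q=2I$ and $R=1$, and let $H_n$ be spanned
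by the hat functions on the uniform mesh of size $1/n$. Take $\eta=\kappa=1$.
Then $\lambda_*=3<\pi^2$, so Assumption \ref{as:hautus} holds. By Theorem
\ref{thm:main}(c),
\begin{equation}\label{eq:ex}
 \|K_{\omega,\infty}\|^2\sim\frac1{\sqrt2\,\pi}\log\frac1{\omega_0-\omega}
 \quad(\omega\uparrow\omega_0),\qquad
 \|K_{\omega_0,n}\|^2\sim\frac{\sqrt2}\pi\log n\quad(n\to\infty).
\end{equation}
If the two jumps are replaced by linear ramps of any fixed width, both families
of gains are bounded.

For the values $\eta=\kappa=0.01$ used in \cite{SAMN} we have
$\lambda_*=20001$. Assumption \ref{as:hautus} then fails, because $b_1$ is
orthogonal to $\sin(20\pi\xi)$. It holds once the endpoint $0.8$ is replaced by
an irrational number in $(0.1,1)$, and \eqref{eq:ex} is then valid with the
same constants.

\subsection{Example 2: actuators of every order}

Let $0<\gamma<1$, let $t_j$ and $\psi_j$ belong to $L$, and define
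$$b_i=\sum_{j\equiv i\ ({\rm mod}\ m)}\big(t_j^\gamma-t_{j+m}^\gamma\big)^{1/2}\psi_j,\qquad i=1,\dots,m .$$
By Weyl's law, $t_{j+m}/t_j\to1$. So the telescoping sum
$\mu_i(t)=\sum_{t_j\le t}\langle b_i,\psi_j\rangle_{L^2}^2$ is at most
$t^\gamma$ and is asymptotic to $t^\gamma$ as $t\downarrow0$. Since
$E(b_i,\rho)=\int_0^\infty\mu_i(t)(\rho+t)^{-2}\dd t$, and the $b_i$ involve
disjoint sets of eigenfunctions, we get
$$\Gamma(b_v)=|v|^2\int_0^\infty\frac{t^\gamma}{(1+t)^2}\dd t .$$
These actuators have order $\gamma$ and $r=m$. Changing finitely many
coefficients does not affect $\Gamma$, so Assumption \ref{as:hautus} can be met
whenever it can be met by some $m$ actuators. By Theorem \ref{thm:main}(c), the
coefficient in Theorem \ref{thm:main}(a) is attained. These actuators lie in
$D(L^{\gamma'/2})$ for every $\gamma'<\gamma$. Letting $\gamma\downarrow\gamma'$
shows that the coefficient is also optimal over $D(L^{\gamma'/2})$ for
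$0\le\gamma'<1$. In particular, $qm/(2\pi)$ is the best coefficient for
actuators in $L^2(\Omega)$.

\subsection{Example 3: a coercive weight with unbounded gain for an actuator in $H_0^1$}

Let $m=1$, $R=1$, $n=\infty$ and $\lambda_1>\lambda_*$. Choose a sequence of
high modes, relabelled $k=1,2,\dots$, with $\sigma_{k+1}\le\sigma_k/2$. Let $H$
act on the closed span of the corresponding $g_k$ by the symmetric matrix
$$H_{lk}=\frac{\sin(\pi(l-k)/2)}{l-k}\quad(l\ne k),\qquad H_{kk}=0,$$
and let it vanish on the orthogonal complement. The symbol of this Toeplitz
matrix takes the values $\pm\pi/2$, so $Q=2I+H$ is bounded and coercive. We use
the classical fact that triangular truncation is unbounded \cite{KwPe}. Here
the lower triangular part of $H$ has the symbol $\arctan\zeta$, which is
unbounded in the unit disc. By the closed graph theorem there is a real
$w\in\ell^2$ such that $(\sum_{k<l}H_{lk}w_k)_l\notin\ell^2$. Put
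$b_1=\sum_kw_k\sqrt{t_k}\psi_k\in H^1_0(\Omega)$.

By \eqref{eq:G} and \eqref{eq:a}, the coefficients of $G(s)$ along $f_k$ and
$g_k$ are $O(|w_k|)$, uniformly on $\overline{\C^+}$. So $|W|\le C$ there, by
\eqref{eq:kalman} and the maximum principle. Hence \eqref{eq:eig} gives
$$|Ke_l|\ge c\,|G(a_l)^*Qe_l|\ge c\,\Big|\sum_k\frac{H_{lk}w_k}{(a_l+a_k)(a_l+a_k')}\Big|-C|w_l| .$$
As $\omega\uparrow\omega_0$, the sum converges to
$$\frac\eta{\omega_0}\sum_kH_{lk}w_k\,\frac{\sigma_k\sigma_k'}{(\sigma_l+\sigma_k)(\sigma_l+\sigma_k')}
=\frac\eta{\omega_0}\sum_kH_{lk}w_k\big(\mathbf 1_{k<l}+O(2^{-|k-l|})\big).$$
This is not square summable in $l$. By Fatou's lemma and \eqref{eq:slow},
$\|K_{\omega,\infty}\|\to\infty$.

\section{Conclusion}\label{sec7}

The Hautus condition for \eqref{eq:pide} involves only finitely many
eigenfunctions, even at the limiting rate $\omega_0$. When it holds, the growth
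of the LQR gain near $\omega_0$ for the weights $\diag(pI,qI)$ is decided by
the high frequencies of the actuators. The gain is bounded exactly for
actuators in $H^1_0(\Omega)$, and each independent piecewise Lipschitz actuator
with interior jumps adds the same logarithmic term to its squared norm. In a
Galerkin computation the mesh enters only through the replacement of
$\omega_0-\omega$ by $\omega_0-\omega+h_n^2$.

For general coercive weights we have found the order of the growth for
actuators with jumps, but not the constant. We have also not characterized the
weights for which actuators in $H^1_0(\Omega)$ give bounded gains. Our proofs
use the orthogonal decomposition of the state operator into $2\times2$ blocks,
and so they do not cover the model with advection in \cite{SiNa}.

\end{document}
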